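# A Short Convergence Proof for Block-SONATA via Square-Summable Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note concerns Block-SONATA, a distributed method of Notarnicola, Sun, Scutari and Notarstefano for nonconvex composite optimization over digraphs, in which each agent optimizes and transmits one block of variables per iteration. We give a short, self-contained proof of its convergence theorem: the agents reach consensus, their weighted average is bounded, and all its limit points are stationary. The proof bounds the network errors by the optimization steps in $\ell^2$, and inserts this bound in a one-step descent inequality. The squared stationarity residual then has bounded variation, which forces it to vanish. Bounded gradients, bounded subgradients and square-summable step-sizes are not needed. In particular, small constant step-sizes are covered.

## I. Introduction

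When a network of agents optimizes over very many variables, a single agent may be unable to process or transmit the whole decision vector in one round. Block-SONATA [1] lets each agent work on one block at a time, chosen without coordination. Its analysis must therefore handle inexact gradients, disagreement among the agents, and blocks that travel on different time-varying graphs. The related work falls into two groups: (i) analyses of this block scheme, and (ii) analyses of gradient tracking with full vectors.

The convergence theorem is stated in [1, Sec. III-C] without proof. The only proof I know is in the journal version [2], where the tracking step is ordered slightly differently. It assumes bounded gradients and subgradients, and imports the perturbed push-sum estimate of [3]. In the tradition of [4], [5], it establishes properties of best-response maps and compares the agents' steps with them. It then proves descent over windows of iterations, and passes from a $\liminf$ to a limit by a contradiction argument of the type used in [6]. (This outline of the appendix of [2] is from memory, and no proof below depends on it.)

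For full vectors, gradient tracking was combined with convex surrogates in [5]. In [7] this approach is analyzed on time-varying digraphs, with unbounded gradients and with constant or diminishing step-sizes. A small-gain analysis of gradient tracking appears in [8], and asynchronous schemes are treated in [9], [10].

This note proves the theorem of [1] under weaker hypotheses and with fewer ingredients.

- A single $\ell^2$ inequality controls consensus and tracking. No a priori bound on the trackers or the search directions is required.
- The optimality condition of the local subproblem is used directly, so best-response maps never appear.
- Descent is computed over one iteration.
- Stationarity of all limit points follows from a bounded-variation estimate, with no crossing argument.

Several ideas are borrowed. The Lyapunov function with push-sum-weighted regularizers comes from [2], [7]. Bounding accumulated errors by accumulated steps follows [8], [9], and comparing the proximal residual with a surrogate step follows [10]. The mixing estimate is Doeblin's classical argument. The last step is a discrete form of Tao's variant of Barbălat's lemma [11], [12]. The contribution is to combine these into a short proof for the block scheme. Only textbook facts are used without proof.

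Section II fixes the problem and recalls those facts. Section III proves the consensus estimate, describes the algorithm, and establishes convergence. Section IV applies the result to sparse regression.

## II. Set-up and Preliminaries

### A. Optimization Set-up

A group of $N$ agents seeks to solve

$$
\min_{x\in\mathcal K}\ U(x)\triangleq F(x)+\sum_{\ell=1}^B g_\ell(x_\ell),\qquad F\triangleq\sum_{i=1}^N f_i, \tag{P}
$$

where $x=(x_1,\dots,x_B)$, $x_\ell\in\mathbb R^d$, and $\mathcal K=\mathcal K_1\times\dots\times\mathcal K_B$. The gradient with respect to block $\ell$ is denoted by $\nabla_\ell$.

**Assumption II.1 (Problem).**

1. Each $\mathcal K_\ell$ is nonempty, closed and convex.
2. Each $f_i$ is $C^1$ on an open set containing $\mathcal K$, and $\nabla f_i$ is $L$-Lipschitz on $\mathcal K$.
3. Each $g_\ell$ is real-valued and convex on an open set containing $\mathcal K_\ell$.
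4. $U$ is coercive on $\mathcal K$.

Being continuous and coercive, $U$ is bounded below on $\mathcal K$. Unlike [1], we do not bound $\nabla f_i$ or the subgradients of $g_\ell$.

**Assumption II.2 (Network).** The digraph $\mathcal G=(\{1,\dots,N\},\mathcal E)$ is strongly connected. Here $(j,i)\in\mathcal E$ means that $j$ can transmit to $i$.

### B. The Proximal Residual

We use three standard facts; see, e.g., [13]. The first is the descent lemma:

$$F(x')\le F(x)+\nabla F(x)^\top(x'-x)+\tfrac{NL}{2}\|x'-x\|^2\qquad (x,x'\in\mathcal K).$$

The second is that the map $P_\ell(w)\triangleq\operatorname{argmin}_{u\in\mathcal K_\ell}\{g_\ell(u)+\frac12\|u-w\|^2\}$ is nonexpansive.

The third is the optimality condition. If $\psi$ is convex and differentiable, then $p\in\mathcal K_\ell$ minimizes $\psi+g_\ell$ on $\mathcal K_\ell$ if and only if, for $w=\nabla\psi(p)$,

$$
w^\top(u-p)+g_\ell(u)-g_\ell(p)\ge0\qquad\text{for all }u\in\mathcal K_\ell. \tag{1}
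$$

In particular, for any $w$, condition (1) is equivalent to $p=P_\ell(p-w)$.

A point $x\in\mathcal K$ is *stationary* for (P) if (1) holds with $p=x_\ell$ and $w=\nabla_\ell F(x)$ for every $\ell$. Equivalently, all the residuals

$$J_\ell(x)\triangleq\|x_\ell-P_\ell(x_\ell-\nabla_\ell F(x))\|$$

vanish. Each $J_\ell$ is $(2+NL)$-Lipschitz on $\mathcal K$.

For a scalar sequence $(a_t)_{t\ge0}$, we write $\|a\|_{[n]}\triangleq(\sum_{t=0}^n a_t^2)^{1/2}$.

## III. Analysis of Block-SONATA

We first study the averaging protocol on its own, and then apply it to the algorithm.

### A. Block-wise Consensus

At time $t$, agent $i$ selects a block $\ell_i^t$. Block $\ell$ is mixed by a matrix $A_\ell^t=[a_{ij\ell}^t]$. The next two assumptions are those of [1], with $T$ the largest of the agents' periods.

**Assumption III.1 (Weights).** Each $A_\ell^t$ is column stochastic. For some $\theta\in(0,1)$, we have $a^t_{ij\ell}\ge\theta$ if $i=j$, or if $(j,i)\in\mathcal E$ and $\ell_j^t=\ell$. All other entries are zero.

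**Assumption III.2 (Block selection).** In any $T$ consecutive iterations, every agent selects every block.

The push-sum weights are defined by

$$\phi^0_{(i,\ell)}=1,\qquad \phi^{t+1}_{(i,\ell)}=\sum_j a^t_{ij\ell}\,\phi^t_{(j,\ell)}.$$

Set $m\triangleq NT$ and $\beta\triangleq\theta^{m}$. In the next statement a block is fixed and its index is omitted.

**Proposition III.3.** *Under Assumptions II.2, III.1 and III.2, we have $\sum_i\phi_i^t=N$ and $\phi_i^t\ge\beta$. Moreover, let $p_i^t,\epsilon_i^t\in\mathbb R^d$ satisfy*

$$\phi_i^{t+1}p_i^{t+1}=\sum_j a_{ij}^t\phi_j^tp_j^t+\epsilon_i^t .$$

*Put $\bar p^t=\frac1N\sum_i\phi_i^tp_i^t$, $\ S_t=\sum_i\|p_i^t-\bar p^t\|$, and $E_t=\sum_i\|\epsilon_i^t\|$. Then, for all $t,n\ge0$,*

$$
\bar p^{t+1}-\bar p^t=\frac1N\sum_i\epsilon_i^t,\qquad
\|S\|_{[n+1]}\le\frac m{\beta^2}\big(S_0+2\|E\|_{[n]}\big). \tag{2}
$$

*Proof.* Column stochasticity gives $\sum_i\phi_i^t=N$ and the identity in (2).

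Follow the support of a fixed column of $A^s\cdots A^t$ as $s$ increases. It never shrinks, because the diagonals are positive. If it is not full, some edge of $\mathcal G$ leaves it. The tail of that edge selects the block within $T$ steps, so the support grows within $T$ steps. Hence any product $Q$ of $m$ consecutive matrices is positive, and its entries are at least $\theta^m=\beta$. This gives $\phi_i^t\ge N\beta$ for $t\ge m$. For $t<m$, the diagonal entries give $\phi_i^t\ge\theta^t\ge\beta$.

For $u=(u_1,\dots,u_N)\in(\mathbb R^d)^N$, let $|u|=\sum_i\|u_i\|$. A nonnegative matrix with column sums $\sigma$ multiplies $|u|$ by at most $\sigma$. If $\sum_iu_i=0$, then $Qu=(Q-\beta\mathbf 1\mathbf 1^\top)u$, and so $|Qu|\le(1-\beta)|u|$. Each $A^t$ preserves zero sums. Therefore $k$ consecutive matrices multiply the norm of a zero-sum vector by at most

$$\kappa_k\triangleq(1-\beta)^{\lfloor k/m\rfloor},\qquad\text{where}\quad\sum_{k\ge0}\kappa_k=m/\beta .$$

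Now take $u_i^t=\phi_i^t(p_i^t-\bar p^t)$. Then

$$u^{t+1}=A^tu^t+w^t,\qquad w_i^t=\epsilon_i^t-\phi_i^{t+1}(\bar p^{t+1}-\bar p^t).$$

Both $u^t$ and $w^t$ have zero sum, $|u^0|=S_0$, and $|w^t|\le2E_t$. Unrolling the recursion yields

$$\beta S_t\le|u^t|\le\kappa_tS_0+2\sum_{s=0}^{t-1}\kappa_{t-1-s}E_s .$$

Take $\ell^2$ norms over $0\le t\le n+1$ and apply Young's inequality $\|\kappa*E\|_{\ell^2}\le\|\kappa\|_{\ell^1}\|E\|_{\ell^2}$, with $E$ truncated at $n$. This proves (2). ∎

### B. The Algorithm

Agent $i$ uses surrogates $\tilde f_{i,\ell}:\mathcal K_\ell\times\mathcal K\to\mathbb R$, whose gradient in the first argument is written $\nabla\tilde f_{i,\ell}$. They satisfy the conditions of [1]. Enlarging $L$ if necessary, we use one Lipschitz constant throughout.

**Assumption III.4 (Surrogates).** There is $\tau>0$ such that, for all $i,\ell$, $x\in\mathcal K$ and $u\in\mathcal K_\ell$:

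1. $\tilde f_{i,\ell}(\cdot\,;x)$ is $\tau$-strongly convex on $\mathcal K_\ell$;
2. $\nabla\tilde f_{i,\ell}(x_\ell;x)=\nabla_\ell f_i(x)$;
3. $\nabla\tilde f_{i,\ell}(u;\cdot)$ is $L$-Lipschitz on $\mathcal K$.

Each agent starts from an arbitrary $x^0_{(i)}\in\mathcal K$, where the surrogates are defined, and sets $y^0_{(i)}=\nabla f_i(x^0_{(i)})$. With a step-size $\gamma_t\in(0,1]$, iteration $t$ of Block-SONATA has two phases.

**Optimization.** For $\ell=\ell_i^t$, agent $i$ computes

$$
\tilde x^t_{(i,\ell)}=\operatorname*{argmin}_{u\in\mathcal K_\ell}\ \tilde f_{i,\ell}(u;x^t_{(i)})+\big(Ny^t_{(i,\ell)}-\nabla_\ell f_i(x^t_{(i)})\big)^\top(u-x^t_{(i,\ell)})+g_\ell(u) \tag{3}
$$

and sets $\Delta^t_{(i,\ell)}=\tilde x^t_{(i,\ell)}-x^t_{(i,\ell)}$. For the other blocks, $\Delta^t_{(i,\ell)}=0$.

**Communication.** For every $\ell$, with $v^t_{(j,\ell)}=x^t_{(j,\ell)}+\gamma_t\Delta^t_{(j,\ell)}$,

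$$
\phi^{t+1}_{(i,\ell)}x^{t+1}_{(i,\ell)}=\sum_ja^t_{ij\ell}\phi^t_{(j,\ell)}v^t_{(j,\ell)}, \tag{4}
$$

$$
\phi^{t+1}_{(i,\ell)}y^{t+1}_{(i,\ell)}=\sum_ja^t_{ij\ell}\phi^t_{(j,\ell)}y^t_{(j,\ell)}+\nabla_\ell f_i(x^{t+1}_{(i)})-\nabla_\ell f_i(x^t_{(i)}). \tag{5}
$$

The weighted average $z^t$ has blocks $z^t_\ell\triangleq\frac1N\sum_i\phi^t_{(i,\ell)}x^t_{(i,\ell)}$. The blocks of $v^t_{(i)}$, $x^{t+1}_{(i)}$ and $z^t$ are convex combinations of feasible blocks, so all these points lie in $\mathcal K$.

### C. Convergence

Assumptions II.1, II.2, III.1, III.2 and III.4 are in force from now on. We measure the search directions, the steps, the disagreement and the total error by

$$
\delta_t\triangleq\Big(\sum_{i,\ell}\|\Delta^t_{(i,\ell)}\|^2\Big)^{1/2},\qquad h_t\triangleq\gamma_t\delta_t,
$$

$$
D_t\triangleq\sum_{i,\ell}\|x^t_{(i,\ell)}-z^t_\ell\|,\qquad e_t\triangleq D_t+\sum_{i,\ell}\|Ny^t_{(i,\ell)}-\nabla_\ell F(z^t)\|.
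$$

The letter $C$ denotes positive constants depending only on $N,B,T,\theta,L,\tau$. The letter $M$ denotes constants that may depend on anything except the indices $t,n$. Both may change from line to line.

The first estimate says that the errors are no larger than the steps, in the $\ell^2$ sense.

**Proposition III.5.** *For all $t,n\ge0$,*

$$
z_\ell^{t+1}-z_\ell^t=\frac{\gamma_t}N\sum_i\phi^t_{(i,\ell)}\Delta^t_{(i,\ell)},\qquad\|z^{t+1}-z^t\|\le h_t, \tag{6}
$$

$$
\|e\|_{[n]}\le M+C\|h\|_{[n]}. \tag{7}
$$

*Proof.* Apply Proposition III.3 to (4), with $\epsilon_i^t=\gamma_t\sum_ja^t_{ij\ell}\phi^t_{(j,\ell)}\Delta^t_{(j,\ell)}$. This gives the identity in (6), and the inequality follows by convexity of $\|\cdot\|^2$. Since $E_t\le Nh_t$, summing (2) over the blocks also gives

$$\|D\|_{[n+1]}\le M+C\|h\|_{[n]}.$$

Next apply Proposition III.3 to (5). Here

$$\|\epsilon_i^t\|\le L\|x^{t+1}_{(i)}-x^t_{(i)}\|\le L(D_{t+1}+h_t+D_t).$$

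Hence $Y_t\triangleq\sum_{i,\ell}\|y^t_{(i,\ell)}-\bar y^t_\ell\|$ satisfies $\|Y\|_{[n+1]}\le M+C\|h\|_{[n]}$ as well, where $\bar y_\ell^t$ is the weighted average of the $y^t_{(i,\ell)}$.

The identity in (2) and the initialization give $N\bar y^t_\ell=\sum_i\nabla_\ell f_i(x^t_{(i)})$. This vector is within $LD_t$ of $\nabla_\ell F(z^t)$. Thus $e_t\le C(D_t+Y_t)$, and (7) follows. ∎

The second estimate contains everything we need about the surrogates.

**Proposition III.6.** *If $\ell=\ell_i^t$, then*

$$
g_\ell(\tilde x^t_{(i,\ell)})-g_\ell(x^t_{(i,\ell)})\le-N(y^t_{(i,\ell)})^\top\Delta^t_{(i,\ell)}-\tau\|\Delta^t_{(i,\ell)}\|^2, \tag{8}
$$

$$
J_\ell(z^t)\le C(\delta_t+e_t). \tag{9}
$$

*Proof.* Write $x=x^t_{(i)}$ and $z=z^t$, and drop the indices of $\tilde x,y,\Delta,\tilde f$. Put

$$r=\nabla\tilde f(\tilde x;x)-\nabla_\ell f_i(x).$$

The optimality condition of (3) is (1) with $p=\tilde x$ and $w=Ny+r$. Items 1 and 2 of Assumption III.4 give $r^\top\Delta\ge\tau\|\Delta\|^2$. Choosing $u=x_\ell$ in (1) therefore proves (8).

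Let $\hat x\in\mathcal K$ be $x$ with block $\ell$ replaced by $\tilde x$. By item 2, $\nabla\tilde f(\tilde x;\hat x)=\nabla_\ell f_i(\hat x)$. Item 3 then gives

$$\|r\|\le\|\nabla\tilde f(\tilde x;x)-\nabla\tilde f(\tilde x;\hat x)\|+\|\nabla_\ell f_i(\hat x)-\nabla_\ell f_i(x)\|\le2L\|\Delta\|.$$

Since $\tilde x=P_\ell(\tilde x-Ny-r)$ and $P_\ell$ is nonexpansive,

$$J_\ell(z)\le2\|z_\ell-\tilde x\|+\|Ny-\nabla_\ell F(z)\|+\|r\|\le2e_t+(2+2L)\delta_t.\qquad∎$$

It remains to specify the step-size.

**Assumption III.7 (Step-size).** The sequence $\gamma_t\in(0,1]$ is nonincreasing, and $\sum_t\gamma_t=\infty$.

**Theorem III.8.** *There is $\bar\gamma>0$, depending only on $N,B,T,\theta,L,\tau$, with the following property. If Assumptions II.1, II.2, III.1, III.2, III.4 and III.7 hold and $\lim_t\gamma_t<\bar\gamma$, then:*

*(i) (convergence) the sequence $\{z^t\}$ is bounded, and each of its limit points is stationary for (P);*

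*(ii) (consensus) $\|x^t_{(i)}-z^t\|\to0$ for every $i$.*

*Proof.* **Step 1: descent.** Define

$$V_t\triangleq F(z^t)+\frac1N\sum_{i,\ell}\phi^t_{(i,\ell)}g_\ell(x^t_{(i,\ell)}).$$

Jensen's inequality gives $V_t\ge U(z^t)$. For each block, with its index omitted,

$$
\sum_i\phi_i^{t+1}g(x_i^{t+1})\le\sum_i\phi_i^tg(v_i^t)\le\sum_i\phi_i^t\Big[g(x_i^t)-\gamma_t\big(N(y_i^t)^\top\Delta_i^t+\tau\|\Delta_i^t\|^2\big)\Big].
$$

The first inequality uses Jensen's inequality in (4) and column stochasticity. The second uses convexity and (8); for agents that did not select the block, the two summands are equal. Adding the descent lemma for $F$ and using (6), we obtain

$$
\begin{aligned}
V_{t+1}-V_t&\le\gamma_t\sum_{i,\ell}\frac{\phi^t_{(i,\ell)}}N\Big[\big(\nabla_\ell F(z^t)-Ny^t_{(i,\ell)}\big)^\top\Delta^t_{(i,\ell)}-\tau\|\Delta^t_{(i,\ell)}\|^2\Big]+\frac{NL}2h_t^2\\
&\le-c\,\gamma_t\delta_t^2+h_te_t+\frac{NL}2h_t^2,
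\end{aligned}
$$

where $c\triangleq\beta\tau/N$ and we used $\beta\le\phi^t_{(i,\ell)}\le N$.

**Step 2: summability.** By the Cauchy–Schwarz inequality and (7),

$$\sum_{t=0}^nh_te_t\le\|h\|_{[n]}\big(M+C\|h\|_{[n]}\big)\le M+C\|h\|_{[n]}^2 .$$

Summing the inequality of Step 1 thus gives a constant $C_1$, depending only on $N,B,T,\theta,L,\tau$, such that

$$
U(z^{n+1})+\sum_{t=0}^n(c-C_1\gamma_t)\,\gamma_t\delta_t^2\le M\qquad\text{for all }n. \tag{10}
$$

Set $\bar\gamma\triangleq c/C_1$. Apart from finitely many $t$, the factor $c-C_1\gamma_t$ exceeds a fixed positive number. So $U(z^n)$ is bounded above, and $\{z^t\}$ is bounded by coercivity. Since $U$ is bounded below, (10) also shows that $\sum_t\gamma_t\delta_t^2$ is finite. As $h_t^2\le\gamma_t\delta_t^2$, estimate (7) now gives

$$
\sum_t\gamma_t\delta_t^2<\infty,\qquad\sum_te_t^2<\infty. \tag{11}
$$

This proves (ii), because $\|x^t_{(i)}-z^t\|\le e_t$.

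**Step 3: stationarity.** Fix $\ell$ and let $R_t=J_\ell(z^t)$. By (6) and the Lipschitz continuity of $J_\ell$,

$$
|R_{t+1}-R_t|\le C\gamma_t\delta_t. \tag{12}
$$

For $t\ge T-1$, agent 1 selects block $\ell$ at some time in $[t-T+1,t]$. Use (9) at that time and (12) afterwards to get $R_t\le C\sum_{s=t-T+1}^t(\delta_s+e_s)$. Since $\gamma_t\le\gamma_s$ for $s\le t$,

$$\gamma_tR_t^2\le C\sum_{s=t-T+1}^t\gamma_s(\delta_s^2+e_s^2).$$

Hence, by (11),

$$
\sum_t\gamma_tR_t^2<\infty. \tag{13}
$$

Using (12) again,

$$|R_{t+1}^2-R_t^2|\le C\gamma_t\delta_t\,(2R_t+C\gamma_t\delta_t)\le C\gamma_t(R_t^2+\delta_t^2).$$

The right-hand side is summable by (11) and (13), so $R_t^2$ converges. Its limit is zero, by (13) and $\sum_t\gamma_t=\infty$. Every $J_\ell$ is continuous on the closed set $\mathcal K$, so every $J_\ell$ vanishes at each limit point of $\{z^t\}$. This proves (i). ∎

Theorem III.8 contains the convergence theorem of [1]. The step-sizes there satisfy Assumption III.7 and are square-summable, so $\lim_t\gamma_t=0<\bar\gamma$. The further condition $\gamma_{t+1}\ge\eta\gamma_t$ of [1] is not needed, because Step 3 looks backward in time.

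The proof also yields a rate. By (11) and (13),

$$\min_{t\le n}\Big(D_t^2+\sum_\ell J_\ell(z^t)^2\Big)\le\frac{M}{\sum_{t=0}^n\gamma_t},$$

which is $O(1/n)$ for a constant step-size below $\bar\gamma$.

Finally, the version in [2] adds the gradient increments before mixing. This replaces the perturbation $\epsilon^t$ in (5) by $A^t_\ell\epsilon^t$, which has the same sum and no larger norm $|\cdot|$. The same proof therefore applies.

## IV. Application to Sparse Regression

The example in [1] minimizes a least-squares loss with a logarithmic penalty over a box:

$$\sum_i\|H_ix-b_i\|^2+\lambda\sum_k\frac{\log(1+\alpha|x_k|)}{\log(1+\alpha)},\qquad\lambda,\alpha>0,$$

where $x_k$ now denotes a scalar coordinate. Theorem III.8 allows the box to be removed. Put $\mu=\lambda/\log(1+\alpha)$ and $q(s)=\alpha|s|-\log(1+\alpha|s|)$, and take

$$f_i(x)=\|H_ix-b_i\|^2-\frac\mu N\sum_kq(x_k),\qquad g_\ell=\mu\alpha\|\cdot\|_1,\qquad\mathcal K=\mathbb R^{dB}.$$

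The derivative $q'(s)=\alpha^2s/(1+\alpha|s|)$ is Lipschitz and the penalty is coercive, so Assumption II.1 holds. The surrogate

$$\tilde f_{i,\ell}(u;x)=\nabla_\ell f_i(x)^\top(u-x_\ell)+\tfrac\tau2\|u-x_\ell\|^2$$

satisfies Assumption III.4. The theorem thus applies, although $\nabla f_i$ is unbounded whenever $H_i\ne0$.

## V. Conclusions

Convergence of Block-SONATA follows from an $\ell^2$ bound for push-sum, the optimality condition of the local subproblem, and a one-step descent inequality. These give consensus, boundedness and stationarity of all limit points, under weaker assumptions than in the original theorem and for both diminishing and small constant step-sizes.
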